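# Prefiltering in Panel Models with Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether common factors can be removed from a panel before its break dates are known. For the usual projection on cross-sectional averages, we show that the posterior of a panel break model eventually puts a break at every date and selects, in every period, each regressor that is ever active. The problem extends to every linear time filter chosen without reference to the breaks, even if the $m$ factors are observed. Once $n/(T\log T)\to\infty$, such a filter leads to the correct model for at most a fraction $1/(m+1)$ of the possible break dates. Both the fraction and the rate are sharp. We then construct a prefilter under which the posterior recovers the number of breaks, their dates and the active regressors in this range, including regimes that last one period.

Keywords: Structural breaks, Variable selection, Panel data, Common correlated effects, Posterior consistency

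JEL classifications: C11, C23, C38

## 1. Introduction

Economic panels are typically driven by common factors, while methods for locating breaks are much simpler when the errors are independent. It is therefore attractive to remove the factors once and pass the cleaned data to a break model. Smith, Timmermann and Zhu (2018), henceforth STZ, take this route in their Bayesian approach to regime-specific variable selection. They project every series off the cross-sectional averages of Pesaran (2006) and treat the result as a panel regression with the original coefficient path (their equation (20)).

Projection mixes observations from different dates, so it does not commute with multiplication by a time-varying coefficient. Theorem 3 of STZ bounds the effect of prefiltering through a high-level assumption on the likelihood, with the number of breaks held fixed. It leaves open whether the regimes survive the filter, and whether a better filter would preserve them.

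This paper answers both questions. We first show that filtering replaces the coefficient path by a weighted average of its values over time. With $T$ fixed and $n$ large, the STZ posterior then finds $T-1$ breaks and never deactivates a regressor that matters at some date. We also characterize the projections that leave slope breaks in place.

Our main result covers filters that may be local, one-sided or tailored to the true factors. If $n/(T\log T)\to\infty$, no filter that is blind to the breaks can protect more than a fraction $1/(m+1)$ of the possible dates. With one factor and heterogeneous regressor loadings, stable filters obey the same bound as soon as $n/\log T\to\infty$. Finally, we show that the obstacle can be overcome by filtering residuals in place of outcomes.

Several earlier studies are relevant. Ghysels and Perron (1996) show that seasonal adjustment filters distort breaks in time series. Baltagi et al. (2016) interact the regressors with candidate regimes before projecting. Karavias et al. (2023) and Ditzen et al. (2025) observe that the interacted regressors carry regime-specific factors, and let the projection depend on the candidate dates. Li et al. (2016) estimate factors and breaks jointly, while Boldea et al. (2020) restrict the heterogeneity so that it need not be removed. Our lower bound shows that such devices cannot be replaced by a single blind filter. Lian (2010) and Guha and Datta (2021) prove posterior consistency results for change point models without factors. Our positive result allows for factors correlated with the regressors, variance breaks and regime-specific selection, and requires neither a minimum regime length nor a prior bound on the number of breaks.

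Section 2 contains the results on time filters, Section 3 develops the new prefilter, and Section 4 concludes. Proofs are in the Appendix.

## 2. Prefiltering and Breaks: A Theoretical Framework

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $e_j$ for the $j$th unit vector. The constant $C$ may change from line to line.

### 2.1. Setup and notations

For $1\le i\le n$ and $1\le t\le T$, consider the model in Section 3.4 of STZ,

$$y_{it}=X_{it}'\beta_t+\varepsilon_{it},\qquad \varepsilon_{it}=\phi_i'f_t+\nu_{it},\qquad X_{it}=\Phi_i'f_t+v_{it},\tag{1}$$

where $X_{it}\in\mathbb R^r$, $f_t\in\mathbb R^m$, and $r$ and $m$ are fixed. We condition on $F=(f_1,\dots,f_T)'$.

**Assumption 1.** *The loadings $(\phi_i,\Phi_i)$ are i.i.d. from a fixed, possibly degenerate, Gaussian law. The variables $v_{it}\sim N(0,I_r)$ and $\nu_{it}\sim N(0,\sigma_t^2)$ are mutually independent and independent of the loadings. The path $(\beta_t,\sigma_t)$ has a fixed number $K_*$ of breaks and fixed regime values, with $\sigma_t>0$. The break dates may vary with $(n,T)$.*

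Under Assumption 1 the Gaussian likelihood would be correct without the factors, so any failure is due to how they are removed.

A *configuration* $\mathcal M$ is a partition of $\{1,\dots,T\}$ into intervals $I$, together with a set $S_I$ of selected regressors for each interval. The true configuration is $\mathcal M_*$. Following STZ, we give $\mathcal M$ prior weight $\prod_I p(|I|)\pi(S_I)$, where $\pi>0$ and

$$p(l)=\frac{\Gamma(c+l)\,d^c}{l!\,\Gamma(c)(1+d)^{c+l}}.$$

Within each interval the likelihood is that of a pooled Gaussian regression, with $\sigma^2\sim IG(a,b)$ and $\beta_S\mid\sigma^2\sim N(0,\sigma^2\sigma_\beta^2I)$. The posterior computed from prefiltered data $\hat{\mathbf Z}=\{(\hat y_{it},\hat X_{it})\}$ is $\Pi(\cdot\mid\hat{\mathbf Z})$.

**Assumption 2.** *The quantities $a,b,c,\sigma_\beta,\pi$ are fixed, and $T^{-C}\le d\le C$.*

Our consistency results also require that the prior not favor breaks too strongly:

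$$d^{\,c}\,T^{C_0}\le n^{1/4}.\tag{2}$$

Here $C_0$ is a sufficiently large constant that does not depend on $n$, $T$ or $d$. Condition (2) holds eventually when $T$ is fixed, and always when $d=T^{-C_0/c}$.

Let $\bar y$ ($T\times1$) and $\bar X$ ($T\times r$) collect the cross-sectional averages. From now on, unit-level variables are deviations from their cross-sectional averages, and $\mathbb E_n=(n-1)^{-1}\sum_i$. By normality, the deviations are independent of the averages, and their sample second moments are distributed as those of $n-1$ independent centered units. Population moments refer to such a unit.

A *time filter* is a $T\times T$ matrix $A$ applied to every series:

$$\hat y_{it}=\sum_sA_{ts}y_{is},\qquad \hat X_{it}=\sum_sA_{ts}X_{is}.$$

STZ use $A=M_\psi$, the orthogonal projection off the columns of $(\bar y,\bar X)$. This filter removes the averages automatically.

### 2.2. What the filtered data identify

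**Lemma 1.** *Let Assumption 1 hold, and let $A$ be nonrandom with $AF=0$ and $\omega_t=\sum_sA_{ts}^2>0$. Then $\operatorname{Var}(\hat X_{it})=\omega_tI_r$, and the population regression of $\hat y_{it}$ on $\hat X_{it}$ has slope and error variance*

$$\beta_t^A=\sum_s\frac{A_{ts}^2}{\omega_t}\beta_s,\qquad s_t^2=\sum_sA_{ts}^2\left(\sigma_s^2+\|\beta_s-\beta_t^A\|^2\right)+\xi_t,\tag{3}$$

*where $\xi_t=\operatorname{Var}\left(\sum_sA_{ts}f_s'\Phi_i\beta_s\right)$.*

The weights in (3) are nonnegative, so the signs of the filter cannot be used to cancel leakage between regimes. The term $\xi_t$ reflects the regime-specific factors noted by Karavias et al. (2023). These effects determine the limit of the STZ posterior.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\operatorname{rank}E\Phi_i=m<r$. Fix $T\ge r+2$ and a parameter path whose regimes last at least three periods, and let $A=M_\psi$. For Lebesgue-almost every $F$, as $n\to\infty$, the posterior assigns probability $1-o_P(1)$ to the configurations that have $T-1$ breaks and select in every period each regressor that is active in some regime.*

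Theorem 1 applies even when there are no breaks. It concerns large $n$ and does not conflict with the simulation in STZ, where $n=2T$.

For a projection off $k$ series, the weight that (3) places on other dates averages $k/T$. In a balanced panel with the dimensions of the STZ application, this is $23/46$. The figure is only indicative, since those data need not satisfy Assumption 1.

A few projections do preserve the dates of slope breaks.

**Proposition 1.** *Let $A=I-H$, where $H$ is an orthogonal projection of rank $k$, $1\le k\le T-2$, and all $H_{tt}<1$. The path $\beta^A$ has the same break dates as $\beta$ for every path $\beta$ if and only if $H_{tt}=k/T$ for all $t$ and $|H_{ts}|$ is the same for all $t\ne s$. In that case*

$$\beta_t^A=\Big(1-\frac{k}{T-1}\Big)\beta_t+\frac{k}{T-1}\cdot\frac1T\sum_s\beta_s.$$

*If $k\ge2$, this is possible only when $T\le k(k+1)/2$.*

The condition says that $H$ is the Gram matrix of an equiangular tight frame. For $k=1$ it singles out, up to signs, the removal of individual fixed effects. Even these filters fail to preserve zero coefficients.

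### 2.3. A bound for all blind filters

Let $r\ge2$, and let $P_\tau$ denote the model in which one regressor replaces another after date $\tau$:

$$\beta_t=e_1\ \ (t\le\tau),\qquad \beta_t=e_2\ \ (t>\tau),\qquad\sigma_t=1.$$

Call a time filter *blind* if it depends only on $(n,F,\bar X)$ and is scaled so that $1/2\le\omega_t\le2$. It may thus use the true factors, but not the outcomes. We measure its performance by

$$\bar\Pi=\frac1{T-1}\sum_{\tau=1}^{T-1}E_\tau\,\Pi(\mathcal M_*\mid\hat{\mathbf Z}).$$

**Assumption 3.** *The sequence $f_1,f_2,\dots$ is a realization of a stationary ergodic process with finite second moments whose finite-dimensional laws have densities.*

Statements under Assumption 3 hold for almost every realization. Define the *leakage* of row $t$ across $\tau$ by

$$\lambda_t(\tau)=\sum_{s>\tau}A_{ts}^2\ \ (t\le\tau),\qquad \lambda_t(\tau)=\sum_{s\le\tau}A_{ts}^2\ \ (t>\tau).$$

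An interval is *adjacent* to $\tau$ if it ends at $\tau$ or starts at $\tau+1$. The following deterministic result is the core of our analysis.

**Lemma 2.** *Let Assumption 3 hold, $T\to\infty$ and $\eta\to0$. Suppose that $\omega_t\ge1/2$ and $\|AF\|_F^2=o(T)$. Let $\mathcal G$ be the set of dates $\tau$ such that*

$$\sum_{t\in I}\lambda_t(\tau)\le\eta\sqrt{|I|/T}\quad\text{for every interval $I$ adjacent to $\tau$.}\tag{4}$$

*Then $|\mathcal G|\le T/(m+1)+o(T)$.*

Sampling noise accumulates over $I$ at the rate $\sqrt{|I|/n}$. Leakage of order $\sqrt{|I|/T}$ therefore contributes about $n/T$ to the log-likelihood, against a complexity penalty of order $\log(nT)$. This comparison leads to our main theorem.

**Theorem 2.** *Let Assumptions 1–3 hold, let $T\to\infty$, and let $A$ be any blind filter with $AF=0$. Then*

$$\limsup\bar\Pi\le\frac1{m+1}$$

*in each of the following cases.*

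1. *$n/(T\log T)\to\infty$.*
2. *$n/\log T\to\infty$, $m=1$, $\operatorname{Var}\{\Phi_i(e_2-e_1)\}>0$, and the filter is stable in the sense that $\omega_t=1$ and $\sum_s|A_{ts}f_s|\le C$ for all $t$.*

*If $\Phi_i$ is the same for all units, then in case 1 it suffices that $\|AF\|_F^2$ be bounded by a deterministic $o(T)$ sequence.*

Case 2 is driven by spurious variance breaks. Its condition $n/\log T\to\infty$ is the one under which Corollary 2 of STZ dates breaks of fixed size exactly in weakly dependent data. Case 1 holds for any distribution of the loadings. The proof uses only that complexity penalties are of order $\log(nT)$, so it also applies to selection by BIC.

Neither the fraction nor the rate in case 1 can be improved.

**Theorem 3.** *Let Assumptions 1–3 and (2) hold, with $T\to\infty$ and $n/\log T\to\infty$.*

1. *There is a blind filter with $AF=0$ for which $\liminf\bar\Pi\ge1/(m+1)$.*
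2. *If the factors are bounded, $\Phi_i$ is the same for all units and $n/(T\log T)\to0$, then the orthogonal projection off $F$ gives $\bar\Pi\to1$.*

## 3. A Prefilter That Preserves the Regimes

We now construct a feasible prefilter that is applied once and involves no search over dates.

**Assumption 4.** *A known $r\times m$ matrix $J$ makes $E(\Phi_i)J$ nonsingular. Moreover, $\|f_t\|\le C$, the eigenvalues of $F'F/T$ are at least $1/C$, and $f_t'(F'F)^{-1}f_t\le1/4$ for all $t$.*

Under the rank condition of STZ, almost every $J$ qualifies. The last requirement follows from the preceding two when $T$ is large. Let $M=I-H$ be the projection off $\bar XJ$, and set $\hat X_{it}=\sum_sM_{ts}X_{is}$.

Step 1: **Estimating a slope for each period.** Compute

$$\tilde\beta_t=(\mathbb E_n\hat X_{it}X_{it}')^{-1}\,\mathbb E_n\hat X_{it}y_{it}.$$

Step 2: **Filtering the residuals.** Set

$$y_{it}^\circ=\hat X_{it}'\tilde\beta_t+\sum_sM_{ts}(y_{is}-X_{is}'\tilde\beta_s).$$

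Step 3: **Restoring the variances.** For each $t$, regress $y^\circ_{it}$ on $\hat X_{it}$ to obtain a slope $\beta_t^\circ$, residuals $u^\circ_{it}$ and $q_t=\mathbb E_n(u^\circ_{it})^2$. Compute $(\tilde\sigma_1^2,\dots,\tilde\sigma_T^2)'=(M\circ M)^{-1}q$ and set

$$\hat y_{it}=\hat X_{it}'\beta_t^\circ+\tilde\sigma_tq_t^{-1/2}u_{it}^\circ.$$

The steps are well defined with probability tending to one. Defactored regressors are used as instruments by Norkutė et al. (2021). Inverting $M\circ M$ to estimate unequal variances goes back to Hartley et al. (1969).

The combination commutes with every coefficient path: adding $X_{it}'\gamma_t$ to $y_{it}$ adds exactly $\hat X_{it}'\gamma_t$ to $\hat y_{it}$.

**Theorem 4.** *Let Assumptions 1, 2, 4 and (2) hold. Suppose that $n/(T\log T)\to\infty$, with $T$ fixed or growing. For the data produced by Steps 1–3 and any sequence of true break dates,*

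$$\Pi(\mathcal M_*\mid\hat{\mathbf Z})=1-o_P(1).$$

Theorem 4 covers the whole range of case 1 of Theorem 2. The STZ posterior and its conjugate form are used without change.

## 4. Conclusion

Removing factors by a blind time filter is incompatible with recovering the regimes of a wide panel at all but a fraction $1/(m+1)$ of the break dates. Filtering period-specific residuals restores consistency. Our guarantee for the new prefilter assumes a known number of factors and Gaussian, serially independent idiosyncratic terms. We have not established it for $n=O(T\log T)$, and its finite-sample performance remains to be studied.

## Appendix: Proofs

### A.1. Preliminaries

We use two published inequalities. First, if $z_i$ is centered Gaussian with covariance $\Sigma$ and $Q$ is symmetric, then with probability at least $1-2e^{-x}$,

$$|(\mathbb E_n-E)z_i'Qz_i|\le C\|\Sigma\|\left(\|Q\|_F\sqrt{x/n}+\|Q\|x/n\right).\tag{A.1}$$

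This is the Hanson–Wright inequality (Rudelson and Vershynin 2013). Second, a nonzero polynomial $D$ of degree at most four in independent Gaussian variables satisfies

$$P(|D|\le x)\le C\left(x/\sqrt{ED^2}\right)^{1/4},\tag{A.2}$$

with $C$ absolute (Carbery and Wright 2001).

For an interval $I$, define

$$\ell_I(\beta,\sigma)=-\frac n2\sum_{t\in I}\left\{\log\sigma^2+\sigma^{-2}\mathbb E_n(\hat y_{it}-\hat X_{it}'\beta)^2\right\}.$$

Let $\hat\ell(I,S)$ be its maximum when $\beta$ is supported on $S$, and let $\hat s^2(I,S)$ be the maximizing variance. The *fit* of a configuration is $\sum_I\hat\ell(I,S_I)$. Let $(\hat\beta_I,\hat s_I)$ be the unrestricted maximizer and $Q_I=|I|^{-1}\sum_{t\in I}\mathbb E_n\hat X_{it}\hat X_{it}'$. Then

$$\max\ell_I-\ell_I(\beta,\sigma)=\frac{n|I|}2\left\{\frac{\hat s_I^2}{\sigma^2}-1-\log\frac{\hat s_I^2}{\sigma^2}+\frac{(\beta-\hat\beta_I)'Q_I(\beta-\hat\beta_I)}{\sigma^2}\right\}.\tag{A.3}$$

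Call the data *regular* if, for each $t$, the sample second moment matrix of $(\hat y_{it},\hat X_{it}')'$ lies between $C^{-1}$ and $C$ times $\operatorname{diag}(\kappa_t,I_r)$ for some $\kappa_t\in[1,CT]$.

**Lemma A1.** *For regular data, $\Pi(\mathcal M\mid\hat{\mathbf Z})\propto\prod_Iw(I,S_I)$, where, uniformly in $I$ and $S$,*

$$\log w(I,S)=\log\tilde p(|I|)+\hat\ell(I,S)-\frac{|S|+1}2\log(n|I|)-a\log\hat s^2(I,S)+O(1).$$

*Here $\tilde p(l)=(1+d)^lp(l)\in[\vartheta T^{-C},\vartheta T^C]$ and $\vartheta=\{d/(1+d)\}^c$. In particular, the log posterior odds of two configurations with boundedly many intervals equal the difference in fit plus $O(\log(nT))$.*

*Proof.* Put $N=n|I|$. The marginal likelihood of the interval is

$$(2\pi)^{-N/2}\frac{b^a\,\Gamma(a+N/2)}{\Gamma(a)(b+V/2)^{a+N/2}}\det(I_{|S|}+\sigma_\beta^2G_S)^{-1/2},$$

where $G_S$ is the Gram matrix of the selected regressors and $V$ is the minimum of the residual sum of squares plus $\|\beta\|^2/\sigma_\beta^2$.

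By regularity, the determinant is of order $N^{|S|}$, $\hat s^2\ge1/C$, and the least squares coefficient has squared norm at most $C\hat s^2$. Hence $2b+V=(n-1)|I|\hat s^2\{1+O(1/N)\}$. Now apply Stirling's formula and discard factors of the form $x^{|I|}$ with $x$ depending only on $(n,d)$. Their product is the same for all configurations. ∎

For the consistency results, let $L=\log T+\log\log n$, $u_{it}=\hat y_{it}-\hat X_{it}'\beta_t$ and

$$g_t=\left(\mathbb E_n\hat X_{it}'u_{it},\ \mathbb E_nu_{it}^2-\sigma_t^2\right)'.$$

**Lemma A2.** *Let Assumptions 1, 2 and (2) hold, with $n/\log(nT)\to\infty$. Suppose that*

*(a) with probability tending to one, all $\mathbb E_n\hat X_{it}\hat X_{it}'$ have eigenvalues in $[1/C,C]$, and $n\|\sum_{t\in I}g_t\|^2\le CL|I|$ for all intervals $I$;*

*(b) $n\|\sum_{t\in R}g_t\|^2=o_P\{|R|\log(n|R|)\}$ for each true regime $R$.*

*Then $\Pi(\mathcal M_*\mid\hat{\mathbf Z})=1-o_P(1)$.*

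*Proof.* Work on the event in (a). Then $\max_t\|g_t\|\to0$, so the data are regular with $\kappa_t=1$.

Let $I$ lie within a true regime with parameter $\theta=(\beta,\sigma)$. The estimator $(\hat\beta_I,\hat s_I)$ is within $C\|\sum_Ig_t\|/|I|$ of $\theta$, so (A.3) gives

$$\max\ell_I-\ell_I(\theta)\le Cn\Big\|\sum_{t\in I}g_t\Big\|^2\Big/|I|\le CL.$$

For fixed $\gamma>0$, it also gives $\ell_I(\theta')-\ell_I(\theta)\le-n/C$ whenever $\|\theta'-\theta\|\ge\gamma$.

Divide each $w(I,S)$ by $\exp\sum_{t\in I}\ell_{\{t\}}(\beta_t,\sigma_t)$, which leaves the posterior unchanged. A true regime $R$ with $k_R-1$ active regressors then has weight at least $\vartheta n^{-k_R/2}T^{-C}$, so $\mathcal M_*$ has weight at least $(nT)^{-C}$. Put $\zeta=\vartheta n^{-1/2}(T\log n)^{C_0}$. By (2), $\zeta\to0$.

Consider a configuration with $K$ breaks that misses a true break or omits an active regressor. Its common refinement with the true partition has at most $K+K_*+1$ pieces. On one of them the fitted parameter is at least a fixed distance from the truth. Its weight is therefore at most

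$$(\vartheta T^Cn^{-1/2})^{K+1}\exp\{CL(K+K_*+1)-n/C\}.$$

There are at most $T^K2^{r(K+1)}$ such configurations. For large $C_0$, their total weight over all $K$ is at most $e^{CLK_*-n/C}\sum_K\zeta^{K+1}$, which is negligible relative to $(nT)^{-C}$.

All other configurations refine the true partition and retain the active regressors. Their total weight relative to $\mathcal M_*$ factors over the true regimes. Splitting $R$ into $j\ge2$ intervals contributes at most

$$\frac{T^{j-1}\left(2^r\vartheta T^Cn^{-k_R/2}e^{CL}\right)^j}{\vartheta n^{-k_R/2}T^{-C}}\le\zeta^{j-1}.$$

Keeping $R$ intact and adding regressors contributes at most $C(n|R|)^{-1/2}\exp(Cn\|\sum_Rg_t\|^2/|R|)$, which is $o_P(1)$ by (b). Each of the $K_*+1$ factors is thus $1+o_P(1)$. ∎

### A.2. Proofs for Section 2.2

*Proof of Lemma 1.* Since $AF=0$, we have $\hat X_{it}=\sum_sA_{ts}v_{is}$ and

$$\hat y_{it}-\hat X_{it}'\beta_t^A=\sum_sA_{ts}\left\{\nu_{is}+v_{is}'(\beta_s-\beta_t^A)+f_s'\Phi_i\beta_s\right\}.$$

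The right side is uncorrelated with $\hat X_{it}$ and has variance $s_t^2$. ∎

*Proof of Theorem 1.* **The limiting filter.** Write $\Phi_0$ for the mean loading matrix. Let $\bar\Phi^+$ be the Moore–Penrose inverse of $\bar\Phi$, and let $\bar N$ be a continuously chosen orthonormal basis of its kernel. Then $\bar X\bar\Phi^+\to F$ in probability, while $\sqrt n\bar X\bar N=\sqrt n\bar v\bar N$ is a standard Gaussian matrix with $r-m$ columns.

If $\Phi_0\beta_t$ varies with $t$, then $\bar y$ converges, modulo the span of $F$, to $h=(f_t'\Phi_0\beta_t)_{t\le T}$. Otherwise $\sqrt n\{\bar y-\bar X\bar\Phi^+(\bar\phi+\bar\Phi\beta_1)\}$ converges jointly to a Gaussian vector with an independent $N(0,\operatorname{diag}(\sigma_t^2))$ summand.

A basis for the span of $(\bar y,\bar X)$ therefore converges in law to $(F,h,G)$ in the first case and to $(F,G)$ in the second. In both cases $G$ has a density and at least one column. Write the limit as $(B,x)$, where $x$ is the last column of $G$. The $T\times r$ matrix $B$ is a polynomial in $F$ and the remaining columns $G_0$ of $G$.

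**Generic properties.** For any two dates, some value of $(F,G_0)$ gives $B$ rank $r$ and zero rows at those dates. This is clear in the second case, since $T-2\ge r$. In the first case, two remaining dates $t_1,t_2$ have $\Phi_0\beta_{t_1}\ne\Phi_0\beta_{t_2}$, because regimes last at least three periods. Choose $f_{t_1}=f_{t_2}$ with $h_{t_1}\ne h_{t_2}$, and use $m-1$ further dates to give $F$ rank $m$. Then $(F,h)$ has rank $m+1$, and $G_0$ can complete the rank.

Let $M_0$ project off $B$, and let $D_j$ be the diagonal matrix holding the path of the $j$th coefficient. A nonzero rational function vanishes only on a null set. The values just constructed therefore show that, for almost every $(F,G_0)$:

- $B$ has rank $r$;
- $M_0e_t$ and $M_0e_s$ are linearly independent for all $t\ne s$;
- $M_0D_jM_0\ne0$ whenever $D_j\ne0$.

Fix such a value. The limiting filter is $M=M_0-zz'$ with $z=M_0x/\|M_0x\|$. Let $z_0$ be a unit vector in the range of $M_0$ that is neither parallel nor orthogonal to $M_0e_t$. The choice $x=(I-z_0z_0')M_0e_t$ makes $Me_t$ a nonzero multiple of $z_0$. Such vectors $z_0$ form a nonempty open subset of the unit sphere of that range. Hence, if $D_j\neq0$, the rational function $M_{tt}\beta^M_{tj}=(Me_t)'D_jMe_t$ of $x$ is not identically zero.

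Next, (3) shows that $s_t^2/M_{tt}$ is bounded above and away from zero. As $x\to M_0e_t$, we have $M_{tt}\to0$, while $M_{t+1,t+1}$ has a positive limit. So $s_t^2-s_{t+1}^2$ is not identically zero either.

By Fubini's theorem, for almost every $F$, the limit almost surely has $M_{tt}>0$, $s_t\ne s_{t+1}$ and $\beta^M_{tj}\ne0$ for all $t$ and all $j$ with $D_j\ne0$.

**The posterior.** The deviations are independent of $M_\psi$. The sample moments in each period thus converge jointly in law to the positive definite moments of Lemma 1 with $A=M$. In particular, the data are regular with probability arbitrarily close to one if $C$ is large.

The limit of $\ell_{\{t\}}/n$ has the unique maximizer $(\beta_t^M,s_t)$. Take a configuration that lacks a break at some date or omits some $j$ with $D_j\ne0$. Its fit falls short of that of the configuration with all breaks and all regressors by $n$ times a variable with an almost surely positive limit in law. There are finitely many configurations, so Lemma A1 completes the proof. ∎

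*Proof of Proposition 1.* Here $\omega_t=A_{tt}$. Suppose break dates are preserved. Taking a path that is nonzero only at $s$ shows that $A_{ts}^2/A_{tt}=A_{t+1,s}^2/A_{t+1,t+1}$ for $s\notin\{t,t+1\}$.

For $t<s$, the symmetric array $A_{ts}^2/(A_{tt}A_{ss})$ thus depends on neither $t$ nor $s$. Call its value $\kappa$. From $\sum_sA_{ts}^2=A_{tt}$ we obtain $(1-\kappa)A_{tt}=1-\kappa(T-k)$. Since $T-k\ge2$, we have $\kappa\ne1$. The diagonal is therefore constant, and so are the off-diagonal moduli.

Conversely, under these conditions every off-diagonal weight in (3) equals $k/\{T(T-1)\}$. This gives the stated formula, which preserves break dates.

The last claim is Gerzon's bound (Lemmens and Seidel 1973). For $k\ge2$, the diagonal entry $k^2/T^2$ of $H\circ H$ exceeds its common off-diagonal entry $k(T-k)/\{T^2(T-1)\}$. Thus $T=\operatorname{rank}(H\circ H)\le k(k+1)/2$. ∎

### A.3. Proofs for Section 2.3

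*Proof of Lemma 2.* Consecutive points $\tau_1<\tau_2$ of $\mathcal G$ define $|\mathcal G|-1$ blocks $B=(\tau_1,\tau_2]$. At most $T/(m+1)$ blocks have more than $m$ elements. It suffices to show that the number of remaining *short* blocks is $o(T)$.

Fix $\gamma>0$. Call $\tau\in\mathcal G$ *right-thin* if some window $[\tau,\tau+l)\subset[1,T)$ contains fewer than $\gamma l$ points of $\mathcal G$. Selecting such windows greedily from left to right covers all right-thin points by disjoint windows, so there are at most $\gamma T$ of these points. Define left-thin points using windows $(\tau-l,\tau]$; the same bound holds.

By the ergodic theorem, $\sum_{t\le T}\|f_t\|^2\le CT$. There is also a $\kappa>0$ such that, for large $T$, the matrix $(f_t,\dots,f_{t+m-1})$ has smallest singular value at least $\kappa$ for all but $\gamma T$ dates $t$.

Let $\mathcal B$ contain the short blocks for which $\tau_1$ is not left-thin, $\tau_2$ is not right-thin, and the singular value bound holds at $\tau_1+1$. This excludes at most $3\gamma T$ short blocks. For $B\in\mathcal B$ put $t(B)=\tau_2$ and

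$$\mu_B^+(l)=\sum_{s\ge\tau_2+l}A_{t(B),s}^2,\qquad\mu_B^-(l)=\sum_{s\le\tau_1+1-l}A_{t(B),s}^2.$$

If $\mu_B^+(l)>0$, then $[\tau_2,\tau_2+l)$ contains at least $\gamma l$ points $\tau\in\mathcal G$. Each satisfies $\lambda_{t(B)}(\tau)\ge\mu_B^+(l)$ and $t(B)\in(\tau-l,\tau]$. Summing (4) over $\tau$ gives

$$\gamma l\sum_{B\in\mathcal B}\mu_B^+(l)\le T\eta\sqrt{l/T}.$$

The same argument applies to $\mu_B^-(l)$, with $\tau\in(\tau_1-l,\tau_1]$ and $t(B)\in(\tau,\tau+ml]$. Hence $\sum_B\{\mu_B^+(l)+\mu_B^-(l)\}\le C(\eta/\gamma)\sqrt{T/l}$.

A given date is at a distance in $[l,2l)$ from at most $2l$ blocks. Applying the Cauchy–Schwarz inequality separately for $l=1,2,4,\dots$, with $l\le T$, yields

$$\sum_{B\in\mathcal B}\sum_{s\notin B}|A_{t(B),s}|\,\|f_s\|\le C\sum_l\Big(\frac\eta\gamma\sqrt{T/l}\Big)^{1/2}(lT)^{1/2}\le C\sqrt{\eta/\gamma}\;T.$$

On the other hand, (4) at $\tau_1$ and $\tau_2$ gives $\mu_B^+(1)+\mu_B^-(1)\le1/4$ for large $T$. Row $t(B)$ then has squared mass at least $1/4$ inside $B$, so $\|\sum_{s\in B}A_{t(B),s}f_s\|\ge\kappa/2$. By the triangle inequality,

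$$\frac\kappa2|\mathcal B|\le\sqrt T\,\|AF\|_F+C\sqrt{\eta/\gamma}\;T=o(T).$$

There are thus at most $3\gamma T+o(T)$ short blocks, and $\gamma$ is arbitrary. ∎

*Proof of Theorem 2.* The filter is independent of the deviations, and its law does not involve $\tau$. We therefore condition on $A$. All bounds below are uniform in $A$ and $\tau$.

**Single periods.** Write $\lambda_t=\lambda_t(\tau)$ and

$$U_t(\tau)=\sum_{s>\tau}A_{ts}f_s=-\sum_{s\le\tau}A_{ts}f_s.$$

By Lemma 1, the regressor belonging to the other regime has coefficient $\lambda_t/\omega_t$ at date $t$, and

$$s_t^2=\omega_t+2\lambda_t(1-\lambda_t/\omega_t)+\xi_t,\qquad \xi_t=\operatorname{Var}\{U_t(\tau)'\Phi_i(e_2-e_1)\}\le CT\lambda_t.\tag{A.4}$$

Put $\rho=\sqrt{\log(nT)/n}$, which tends to zero. By (A.1), with probability $1-O(1/n)$, the sample second moments of $\hat X_{it}$ and $(\hat y_{it}-\hat X_{it}'\beta_t^A)/s_t$ are within $C\rho$ of their means in every period. On this event the data are regular, $\hat s_{\{t\}}^2/s_t^2=1+O(\rho)$, and $\|\hat\beta_{\{t\}}-\beta_t^A\|\le C\rho s_t$.

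Let $\mathcal E$ be the intersection of this event with $\{\Pi(\mathcal M_*\mid\hat{\mathbf Z})\ge1/(nT)\}$. Then $E_\tau\Pi(\mathcal M_*\mid\hat{\mathbf Z})\le P_\tau(\mathcal E)+o(1)$. By Lemma A1, on $\mathcal E$ no configuration with at most four intervals improves on the fit of $\mathcal M_*$ by more than $Cn\rho^2$.

Take $t$ in a true regime $R$ and make $\{t\}$ a separate interval with all regressors selected. The fit improves by at least (A.3) with $I=\{t\}$, evaluated at the parameter that $\mathcal M_*$ fits on $R$. That parameter gives the other regime's regressor a zero coefficient. Hence, with $s_R=\max_{t\in R}s_t$, the event $\mathcal E$ is empty unless

$$s_t^2\ge(1-C\rho)s_R^2\quad\text{and}\quad\lambda_t\le C\rho s_R\qquad\text{for all $t\in R$ and both regimes $R$.}\tag{A.5}$$

**Case 1.** Let $\delta=(T\rho^2)^{1/4}$, which tends to zero. Suppose that (A.5) holds and that an interval $I\subset R$ adjacent to $\tau$ satisfies

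$$\sum_{t\in I}\lambda_t>\delta s_R\sqrt{|I|/T}.\tag{A.6}$$

By symmetry, let $R$ be the first regime. Write $Q_{jk}$ and $Q_{jy}$ for the sample second moments of the filtered data averaged over $I$, and set $D=Q_{11}Q_{2y}-Q_{12}Q_{1y}$.

Splitting off $I$ cannot reduce the fit. Adding the second regressor on $I$ then lowers the residual variance by at least $D^2/(Q_{11}^2Q_{22})$, from a level of at most $Cs_R^2$. The fit rises by at least $n|I|D^2/(Cs_R^2)$. Thus, on $\mathcal E$,

$$|D|\le C\delta^2s_R/\sqrt{T|I|}.$$

Now $EQ_{11}\ge1/2$, $EQ_{12}=0$ and $EQ_{2y}=|I|^{-1}\sum_I\lambda_t$. The standard deviations of $Q_{jk}$ and $Q_{jy}$ are at most $C/\sqrt n$ and $Cs_R/\sqrt n$. Since $T/n\le\delta^4$, eventually

$$ED\ge\frac{\delta s_R}{2\sqrt{T|I|}}-\frac{Cs_R}n\ge\frac{\delta s_R}{4\sqrt{T|I|}}.$$

As $D$ is a Gaussian polynomial of degree four, (A.2) gives $P_\tau(\mathcal E)\le C\delta^{1/4}\to0$.

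It remains to count the dates at which (A.5) holds and no adjacent interval satisfies (A.6). Discard the $o(T)$ dates at which a regime is shorter than $\delta^{1/2}T$. At the others, taking $I=R$ gives $\sum_R\lambda_t\le\delta s_R$. By (A.4) and (A.5),

$$\delta^{1/2}Ts_R^2\le C\sum_{t\in R}s_t^2\le CT(1+\delta s_R),$$

so $s_R\le C\delta^{-1/4}$. These dates satisfy (4) with $\eta=C\delta^{3/4}$, and Lemma 2 proves the bound.

If $\Phi_i$ is constant, demeaning removes the factors from the regressors. Lemma 1 then holds without $AF=0$, with $\xi_t=\operatorname{Var}(\phi_i'F'A'e_t)$. Since $\sum_t\xi_t\le C\|AF\|_F^2=o(T)$, the same proof gives the last assertion of the theorem.

**Case 2.** Let $\mathcal G$ now be the set of dates satisfying (A.5). Call $t$ *isolated* if $t-1,t\in\mathcal G$. It suffices to show that $o(T)$ periods are isolated, since then $|\mathcal G|\le T/2+o(T)$.

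Stability gives $s_R\le C$. For $\tau\in\mathcal G$, we thus have $\lambda_t(\tau)=O(\rho)$. By (A.4) and (A.5), $|U_t(\tau)|$ is then constant in $t$ within each regime, up to $o(1)$.

Fix $l$ and $\gamma>0$, and divide the sample into windows of length $l$. By Assumption 3, there is a $\kappa>0$ such that, for large $T$, windows covering all but $\gamma T$ periods have values $|f_t|$ that are at most $1/\kappa$ and pairwise at least $\kappa$ apart.

Let $t<t'$ be isolated periods in such a window. Row $t$ has squared mass $O(\rho)$ after $t$, so $U_t(t)=U_t(t')+o(1)$. Since $t'\in\mathcal G$, also $|U_t(t')|=|U_{t'}(t')|+o(1)$. In the same way, $U_{t'}(t'-1)=U_{t'}(t-1)+o(1)$ and $|U_{t'}(t-1)|=|U_t(t-1)|+o(1)$.

There are therefore numbers $x_-$ and $x_+$ such that every isolated $t$ in the window has $|U_t(t)|=x_-+o(1)$ and $|U_t(t-1)|=x_++o(1)$. But

$$U_t(t-1)-U_t(t)=A_{tt}f_t,\qquad|A_{tt}|=1+o(1).$$

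So $|f_t|$ is within $o(1)$ of either $x_++x_-$ or $|x_+-x_-|$. For large $T$ the window contains at most two isolated periods. Their total number is at most $2T/l+\gamma T$, and $l$ and $\gamma$ are arbitrary. ∎

*Proof of Theorem 3.* For part 1, divide the sample into blocks of $m+1$ periods, adding any remainder to the last block. For each block, choose a unit vector supported on it and orthogonal to the columns of $F$. Use this vector as every row of $A$ in the block. If $\tau$ is a block boundary, then $u_{it}=\sum_sA_{ts}\nu_{is}$ and $Eg_t=0$. The boundaries make up a fraction $1/(m+1)+o(1)$ of all dates.

For part 2, $A=I-H$ with $|H_{ts}|\le C/T$, and

$$u_{it}=\sum_sA_{ts}\{\nu_{is}+v_{is}'(\beta_s-\beta_t)\}.$$

Hence $\|Eg_t\|\le C/T$ for every $\tau$, and $n\|\sum_IEg_t\|^2/|I|\le Cn/T$. This is $o(\log T)$ by assumption. It is also $o(\log n)$, as one sees by treating $n\le T$ and $n>T$ separately.

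In both parts, $(\hat X_{it},u_{it})_{t\le T}$ has a covariance matrix of bounded norm. Each coordinate of $\sum_I(g_t-Eg_t)$ has the form in (A.1) with $\|Q\|\le1$ and $\|Q\|_F^2\le|I|$. Taking $x=3L$ and a union bound over intervals gives condition (a) of Lemma A2. Taking $x$ large and fixed gives (b). The lemma applies along every sequence of the dates in question, so convergence is uniform over them. ∎

### A.4. Proof of Theorem 4

Put $\rho=\sqrt{L/n}$. The growth condition implies $T\rho^2\to0$ and $L\le C\log n$.

The columns of $\bar XJ$ span the same space as those of $F+V$, where $V=\bar vJ(\bar\Phi J)^{-1}$. With probability tending to one, all rows of $V$ are $O(\rho)$. Assumption 4 then gives $|H_{ts}|\le C/T$ and $H_{tt}\le1/3$. Consequently $MF=-MV$ has rows of size $O(\rho)$ and Frobenius norm $o(1)$. We condition on averages with these properties.

The symmetric matrix $M\circ M$ is diagonally dominant, because

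$$M_{tt}^2-\sum_{s\ne t}M_{ts}^2=M_{tt}(2M_{tt}-1)\ge2/9.$$

Its inverse therefore has norm at most $9/2$ as an operator on both $\ell_\infty$ and $\ell_2$.

Let $\hat\varepsilon_{it}=\sum_sM_{ts}\varepsilon_{is}$. The vector $(\hat X_{it},\hat\varepsilon_{it})_{t\le T}$ has a covariance matrix of bounded norm, and

$$E\hat X_{it}\hat\varepsilon_{it}=O(\rho^2),\qquad E\hat\varepsilon_{it}^2=\sum_sM_{ts}^2\sigma_s^2+O(\rho^2).\tag{A.7}$$

By (A.1) with $x=3L$, the following hold uniformly in $t$ and $s$ with probability tending to one:

$$\mathbb E_n\hat X_{it}X_{is}'=M_{ts}I_r+O(\rho),\qquad \mathbb E_n\hat X_{it}\hat X_{it}'=M_{tt}I_r+O(\rho),$$

$$\mathbb E_n\hat X_{it}\varepsilon_{it},\quad\mathbb E_n\hat X_{it}\hat\varepsilon_{it},\quad\mathbb E_nX_{is}\hat\varepsilon_{it},\quad(\mathbb E_n-E)\hat\varepsilon_{it}^2\quad\text{are all }O(\rho).$$

In Step 1, it follows that $\Delta_t=\tilde\beta_t-\beta_t=O(\rho)$.

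In Step 2, we have the identity

$$y_{it}^\circ-\hat X_{it}'\beta_t=\hat\varepsilon_{it}+\chi_{it},\qquad\chi_{it}=\sum_{s\ne t}H_{ts}X_{is}'(\Delta_s-\Delta_t).$$

The preceding bounds give

$$\mathbb E_n\chi_{it}^2=O(\rho^2),\qquad\mathbb E_n\hat\varepsilon_{it}\chi_{it}=O(\rho^2),\qquad\mathbb E_n\hat X_{it}\chi_{it}=O(\rho/T+\rho^2).$$

In Step 3, we therefore have $\beta_t^\circ-\beta_t=O(\rho)$, $q_t=\mathbb E_n\hat\varepsilon_{it}^2+O(\rho^2)$ and $\tilde\sigma_t^2=\sigma_t^2+O(\rho)>0$. The residuals $u_{it}^\circ$ are orthogonal to $\hat X_{it}$, so

$$g_t=\left(\mathbb E_n\hat X_{it}'(\hat\varepsilon_{it}+\chi_{it}),\ \tilde\sigma_t^2-\sigma_t^2+O(\rho^2)\right)'.$$

For an interval $I$ with indicator vector $\mathbf 1_I$, let $z=(M\circ M)^{-1}\mathbf 1_I$. Then $\max_s|z_s|\le C$ and $\|z\|^2\le C|I|$. By (A.7),

$$\sum_{t\in I}g_t=(\mathbb E_n-E)\Big(\sum_{t\in I}\hat X_{it}'\hat\varepsilon_{it},\ \sum_sz_s\hat\varepsilon_{is}^2\Big)'+O\{|I|(\rho/T+\rho^2)\}.$$

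By (A.1), the first term has norm at most $C\sqrt{L|I|/n}$ for all $I$, with probability tending to one. It is $O_P(\sqrt{|R|/n})$ on each true regime $R$. The squared remainder, multiplied by $n/|I|$, is at most $C(L/T+LT\rho^2)$, which is both $O(L)$ and $o(\log n)$. Conditions (a) and (b) of Lemma A2 follow. ∎
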